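# Bounding Importance of Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the weights of votes must be when they are learned from examples under a positional scoring rule. With $n$ candidates, integer weights up to $n$ suffice for plurality and veto, while every other non-trivial rule can require exponential weights. We determine the growth rate for all rules with polynomially bounded scores. If $N$ is the Euclidean length of the normalized, centered scoring vector, the largest integer weight needed is $N^{(1+o(1))n}$ as $N$ grows. If at least $\log^8N$ positions have a score other than the most frequent one, examples can also force this ratio between two real weights. For the Borda rule we find the exact constant: both quantities are $\big((1+o(1))\,n^{3/2}/\sqrt{12}\big)^n$.

## 1 Introduction

Votes do not always count equally. A hiring committee may listen more to its senior members, and a search service may trust some of its sources more than others. An outside observer often sees the individual rankings and some collective decisions, but not the weights that connect them.

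Zhu and Truszczynski [14] studied how to learn such weights when votes are aggregated by a positional scoring rule. They showed that weights agreeing with all examples can be found in polynomial time, if they exist. They also made two observations about their size. Integers with polynomially many bits always suffice, and for a particular profile under the veto rule, weights up to the number $n$ of candidates suffice.

We ask where each rule lies between these two bounds. *How much more important than another vote can examples force a vote to be, and how does this depend on the rule?* The answer gives the precision that an exact learner needs. To our knowledge, the question has not been considered. Other work on fitting positional rules to outcomes varies the scoring vector rather than the weights [2, 4, 12].

The closest results concern threshold functions of $n$ Boolean variables. Integer weights of size $n^{(1/2+o(1))n}$ suffice for them [7]. Håstad [5] proved a matching lower bound when $n$ is a power of two, and Alon and Vũ [1] extended it to all $n$ using ill-conditioned binary matrices. A pair of candidates can imitate a row of such a matrix, but this leads only to about $n^{n/4}$. Our setting has two additional constraints: every column must be a permutation of one prescribed vector, and weights cannot be negative.

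We show that the answer is governed by the Euclidean length $N$ of the centered scoring vector, scaled so that its score differences are coprime integers. Whenever $1\le\log N\le n^{1/20}$, the $n$th root of the largest integer weight needed equals $N$ up to a factor $O(\log^4N)$. Under a mild condition on the rule, the same holds for the ratio that can be forced between real weights. For Borda, both $n$th roots are asymptotic to $n^{3/2}/\sqrt{12}$. Without any bound on the scores, plurality and veto are the only non-trivial rules that avoid exponential weights.

Our method turns a large determinant into a large weight, at the cost of a small fraction of the candidates. Its arithmetic step is a quantitative form of the stable range argument [3], close in spirit to the lattices with cyclic quotients of Paz and Schnorr [10]. For Borda we also use the rotations of Steinberg and Lin [13], a subspace estimate in the style of Odlyzko [9], and the idea of repairing a list of bad primes with random columns, as in Nguyen and Paquette [8].

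## 2 Preliminaries

A *vote* is a strict total order on $n$ candidates, and a *profile* $P$ is a set of votes. A *scoring vector* is a non-constant integer vector $\alpha=(\alpha_1\ge\dots\ge\alpha_n)$. A vote of weight $w\ge0$ gives $w\alpha_i$ points to the candidate in position $i$. A *strict example* $x\succ y$ says that $x$ has more points in total than $y$. An *equivalence example* $x\approx y$ says that they have equally many. An *instance* $(P,E)$ consists of a profile and a set of examples. A weight assignment is *consistent* if it makes all examples true.

Shifting $\alpha$ or multiplying it by a positive number changes nothing. We therefore assume that the differences $\alpha_i-\alpha_j$ have greatest common divisor 1. Negating the scores amounts to reversing all votes and strict examples.

**Definition 1.** $W(\alpha)$ is the least integer such that every instance with a consistent assignment has one with integer weights at most $W(\alpha)$. An instance *forces the ratio* $\rho$ if it has a consistent assignment, and it has votes $p,q$ such that every consistent real assignment satisfies $w(p)\ge\rho\,w(q)>0$. The supremum of forced ratios is $R(\alpha)$.

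Clearly, $1\le R(\alpha)\le W(\alpha)$. For example, take $\alpha=(2,1,0)$ and the votes
$$p:\ a\succ b\succ c,\qquad q:\ b\succ c\succ a.$$
The examples $a\approx b$ and $b\succ c$ hold exactly when $w(p)=2w(q)>0$, so they force the ratio 2.

When forcing a ratio above 1, we may list a vote more than once. Neither $p$ nor $q$ can then have a copy, since all its weight could be moved to the copy. Merging copies of the other votes does no harm.

The *spread* of $\alpha$ is
$$N=N(\alpha)=\min_{y\in\mathbb R}\Big(\sum_i(\alpha_i-y)^2\Big)^{1/2}.$$
Its *width* $t$ is $n$ minus the multiplicity of a most frequent score. Width 1 means plurality or veto. Logarithms are binary, and $L=\log N$. We use three simple facts.

1. We have $\alpha_1-\alpha_n\le2N$ and $N^2=\frac1n\sum_{i<j}(\alpha_i-\alpha_j)^2\ge t/2$.
2. There are at least $t/2$ disjoint pairs of positions with unequal scores. To find them, remove such pairs until the remaining scores are equal.
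3. Every set of positions has a subset of size at most $L+3$ with the same gcd of score differences. To find it, start from an unequal pair, if there is one, and add positions that lower the gcd. Each at least halves it.

Our constructions use equivalence examples. The next result shows that for positive weights, strict examples have the same effect.

**Proposition 1.** *Suppose that $(P,E)$ forces the ratio $\rho$ between $p$ and $q$. Then there is an instance with only strict examples, on a subprofile containing $p$ and $q$, such that some positive assignment is consistent and every consistent assignment has $w(p)\ge\rho w(q)$.*

*Proof.* Fix a consistent $w^0$ and delete its votes of weight zero. View the examples as linear forms in the weights, and let $f_1,\dots,f_k$ be a maximal independent set of equivalence forms. The form $w(p)-\rho w(q)$ is non-negative on the closure of the consistent set. By Farkas' lemma, it equals $\sum\lambda_if_i$ plus a non-negative combination of strict forms and weights.

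Replace the equivalences by $f_i>0$ if $\lambda_i\ge0$, and by $f_i<0$ otherwise. The inequality still follows. Since the $f_i$ are independent, a small perturbation of $w^0$ is consistent. □

## 3 Forcing Relations among Weights

### 3.1 The completion problem

An integer matrix is *primitive* if its rows are independent modulo every prime. We show how to extend a primitive matrix by rows with small entries until its kernel is spanned by one long integer vector. Bounds on entries always refer to absolute values.

We use a theorem of Iwaniec [6], combined with the Chinese remainder theorem. If one residue is forbidden modulo each of $k\ge2$ primes, then any $Ck^2\log^2k$ consecutive integers include one that avoids all forbidden residues. Here $C$ is absolute. Throughout, $B$ exceeds a suitable absolute constant, so that $[1,B^5]$ and $[-B^5,-1]$ are long enough for $B^2+1$ primes.

**Proposition 2.** *Let $\varphi_1,\dots,\varphi_k$ generate $\mathbb Z^r$, where $r\ge1$, and let $\Pi$ be a set of at most $B^2+1$ primes. Some combination of the $\varphi_i$ with integer coefficients in $[0,B^5]$ is nonzero modulo every $\pi\in\Pi$.*

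*Proof.* Choose the coefficients in order. For each $\pi$, keep the partial sum nonzero modulo $\pi$, starting at the first $i$ with $\varphi_i\not\equiv0$. Each step forbids at most one residue modulo each prime. □

**Proposition 3.** *Let $M$ be primitive, with $D\le B$ columns, fewer than $D$ rows, entries at most $B$, and a maximal minor $\Delta\ne0$. Let $J$ be a set of column indices containing all those not used by $\Delta$. Assume that the rows of $M$ and the unit vectors $e_j$, $j\in J$, generate $\mathbb Z^D$.*

*Then rows supported on $J$, with entries at most $B^6$, extend $M$ to a primitive $(D-1)\times D$ matrix $M^*$. Its kernel is spanned by the vector $z$ of its signed maximal minors, and*

1. *$|z_j|\ge|\Delta|$ for some $j\in J$;*
2. *$c\cdot z=1$ for some integer vector $c$ with entries at most $B^7$.*

*Proof.* All minors below are at most $B^{7B}$, so each nonzero one has at most $B^2$ prime divisors. We add rows one at a time. We maintain a maximal minor $\Delta'$ with $|\Delta'|\ge|\Delta|$ whose columns include those of $\Delta$.

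Suppose that the current matrix has at most $D-2$ rows. The quotient $\Lambda$ of $\mathbb Z^D$ by its row lattice is free of rank at least 2. It is generated by the images $\varphi_i$ of the vectors $e_i$, $i\in J$. A new row preserves primitivity exactly when its image is nonzero modulo every prime.

Choose a column $j$ not used by $\Delta'$. Then $\varphi_j\ne0$, and $\varphi_j$ can vanish only modulo primes dividing $\Delta'$. Apply Proposition 2 to $\Lambda/(\Lambda\cap\mathbb Q\varphi_j)$ and the primes dividing $2\Delta'$. We obtain a row $f$ supported on $J$ whose image $\psi$ is independent of $\varphi_j$ over $\mathbb Q$. Moreover, $\psi$ and $\varphi_j$ never vanish modulo the same prime.

The primes modulo which $\psi$ and $\varphi_j$ are dependent divide a fixed nonzero maximal minor of the matrix extended by $f$ and $e_j$. For each of these primes, at most one residue $a$ gives $\psi+a\varphi_j\equiv0$. For other primes, none does. Thus $f+ae_j$ preserves primitivity for some $a\in[1,B^5]$ and for some $a\in[-B^5,-1]$. The new minor on $j$ and the columns of $\Delta'$ is an affine function of $a$ with slope $\pm\Delta'$. One of the two choices therefore makes its absolute value at least $|\Delta'|$. This gives $M^*$ and (1).

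The entries of $z$ are coprime, so $c\cdot z=1$ for some integer vector $c$. The vector $c-z/\|z\|_2^2$ is a real combination of the rows of $M^*$. Round its coefficients and subtract the resulting integer combination from $c$. The entries of $c$ are now at most $1+DB^6/2\le B^7$. □

### 3.2 The encoding problem

Next we impose linear equations by means of examples. Reserve $\tau$ disjoint pairs of positions with unequal scores. Each is occupied in every vote by its own pair of *control* candidates. The other positions and candidates are *main*. A *layout* is a placement of the main candidates in the main positions, identified with the vector of their scores. A vote consists of a layout and a sign vector describing the orders of the control pairs.

Fix some equivalence examples on the main candidates. Let $\Phi$ be the linear map taking a score vector to the score differences in these examples. Fix layouts $v_1,\dots,v_D$ and a nonempty family $H$ of layouts with $\sum_{h\in H}\Phi(h)=0$. Define
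$$U=\Big\{x\in\mathbb R^D:\ \sum_jx_j\Phi(v_j)\in\operatorname{span}\Phi(H)\Big\}.$$

**Proposition 4.** *Consider $r$ homogeneous linear equations in $x_1,\dots,x_D,a,b,\mu$, with integer coefficients of absolute value less than $2^\ell$. Suppose that every solution with $x\in U$ has $a=\rho b$, where $\rho>1$, and that one such solution has $x\ge0$ and $b=1$. If $\tau\ge3\ell r+2$, then some instance forces the ratio $\rho$.*

*Proof.* For each equation take $3\ell$ coordinates, with values $2^i,-2^i,-2^i$ for $0\le i<\ell$. Summing coordinates with these values defines a map $\Psi:\mathbb R^{3\ell r}\to\mathbb R^r$. Its kernel is spanned by the 0/1 vectors expressing $2^i-2^i=0$ and $2^{i+1}-2^i-2^i=0$. Indeed, modulo these vectors, all unit vectors belonging to one equation are multiples of the first.

By binary expansion, the coefficient columns of the unknowns are images under $\Psi$ of 0/1 vectors $y_1,\dots,y_D,y_a,y_b,y_\mu$. Let the family $Y$ consist of $y_\mu$, the above generators of the kernel, and the zero vector. Append two coordinates to all these vectors. Both are 0, except that the last coordinate of $y_b$ is 1. Write $\hat y=2y-\mathbf 1$, and fix $h_0\in H$. The votes are
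$$(v_j,\hat y_j),\qquad p=(h_0,\hat y_a),\qquad q=(h_0,\hat y_b),\qquad (h,\pm\hat y)\quad(h\in H,\ y\in Y).$$
Unused control pairs are placed arbitrarily. To the main examples we add an equivalence for each of the first $3\ell r+1$ pairs. For the last pair we add a strict example in the direction of the sign $+1$.

Given an assignment, let $x_j,a,b$ be the weights of the first three kinds of votes. Let $\theta_y$ be the total weight of the votes $(h,\hat y)$ minus that of the votes $(h,-\hat y)$. Put
$$g=\sum_jx_jy_j+ay_a+by_b+\sum_{y\in Y}\theta_yy,\qquad \sigma=\sum_jx_j+a+b+\sum_{y\in Y}\theta_y.$$
The weighted sum of the sign vectors is $2g-\sigma\mathbf1$. So the control examples say that $\sigma=0$, that the first $3\ell r$ coordinates of $g$ vanish, and that $b>0$. Applying $\Psi$ yields our equations, with $\mu=\theta_{y_\mu}$. The main examples yield $x\in U$. Hence every consistent assignment has $a=\rho b>0$.

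Conversely, take the assumed solution. Choose the $\theta_y$ so that the first $3\ell r$ coordinates of $g$ vanish, and adjust the coefficient of the zero vector so that $\sigma=0$. Since $x\in U$, there are reals $\eta_h$ with
$$\sum_jx_j\Phi(v_j)+(a+b)\Phi(h_0)+\sum_h\eta_h\Phi(h)=0.$$
Adding a constant to all $\eta_h$ preserves this equation. So we may assume that they are positive, with sum $\eta\ge\sum|\theta_y|$. Write $\theta_y=\theta_y^+-\theta_y^-$, where the numbers $\theta_y^\pm$ are non-negative and have total $\eta$. Giving $(h,\pm\hat y)$ the weight $\eta_h\theta^\pm_y/\eta$ satisfies all examples. □

**Corollary 1.** *Let $M,\Delta,B$ be as in Proposition 3, with $J$ the set of all columns, $|\Delta|>1$ and $\ker M\subseteq U$. Assume that either $\mathbf1\in U$, or reversing any layout negates its image under $\Phi$. If $\tau\ge60\dim U\cdot\log B$, then some instance forces the ratio $|\Delta|$.*

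*Proof.* Take $M^*,z,c,j$ from Proposition 3. In the first case put $e=\mathbf1$. In the second case put $e=0$ and reverse every $v_i$ with $z_i<0$. Negating the corresponding coordinates in $U,M^*,z,c$, we then have $z\ge0$.

Choose $\dim U-1$ rows of $M^*$ whose common kernel in $U$ is $\mathbb Rz$. Require that they vanish on $x-\mu e$, and add the equations
$$b=c\cdot(x-\mu e),\qquad a=\operatorname{sgn}(z_j)\,(x-\mu e)_j.$$
For $x\in U$, the equations imply $x-\mu e=bz$ and $a=|z_j|b$. Taking $x=z+\mu e$ with large $\mu$ gives a non-negative solution with $b=1$. There are at most $2\dim U$ equations, with coefficients at most $B^8$. Proposition 4 applies with $\ell\le9\log B$. □

A rule of small width has too few control pairs. For such rules we use a different construction.

**Proposition 5.** *Suppose that $\alpha$ has exactly $t\ge2$ nonzero entries, one of which is $\gamma$, and that $t-2$ unused candidates have been set aside. Let $u$ be a non-negative integer vector on existing candidates, with $k$ nonzero entries, each less than $2^\ell$, where $\ell\ge1$. Using at most $(k+5)\ell+1$ new candidates, one can add votes and examples with the following properties.*

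1. *The new weights are determined by the weight $\lambda\ge0$ of one new vote, which is arbitrary. Optionally, $\lambda>0$ is required.*
2. *The existing candidates receive the additional points $\gamma\lambda u$, and some new vote has weight $2^\ell\lambda$.*

*Proof.* Each new vote has a level in $\{0,\dots,\ell\}$. It gives $\gamma$ to a *target* candidate, and a second nonzero entry to its own new candidate, called its *meter*. The other nonzero entries go to the candidates set aside. Meters of the same level are declared equivalent, so votes of the same level have equal weights.

For each $i<\ell$, create two votes of level $i$ with a common new target, and one vote of level $i+1$ with another new target. Declare the two targets equivalent. Then the weight at level $i$ is $2^i\lambda$. For each binary digit 1 in an entry of $u$, add a vote of the corresponding level and target. To require $\lambda>0$, compare a meter strictly with a candidate that always scores 0. □

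## 4 Bounding Weights for Voting

### 4.1 Arbitrary rules

The upper bound follows the classical argument for threshold functions [7].

**Theorem 1.** *For every scoring vector, $W(\alpha)\le n(N^2+1)^{n/2}$.*

*Proof.* Sort the candidates by their points under a consistent assignment $w^0$. Let $f_1,\dots,f_{n-1}$ be the consecutive differences, viewed as forms in $w$. Consider the cone given by $w\ge0$, by $f_i(w)\ge0$ for all $i$, and by $f_i(w)=0$ whenever $f_i(w^0)=0$. For each $i$ with $f_i(w^0)>0$, choose an extreme ray on which $f_i>0$. The sum of generators of these rays induces the same preorder as $w^0$.

A ray with support of size $d+1$ is determined by $d$ of the equations $f_i=0$. By Cramer's rule, it has an integer generator whose nonzero entries have the form $\pm\det(FV)$. Here $F$ consists of $d$ rows of the signed incidence matrix of a path, and the $d$ columns of $V$ are centered permutations of $\alpha$. All minors of $F$ are $0$ or $\pm1$. The Cauchy–Binet formula and Hadamard's inequality give
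$$\det(FV)^2\le\det(FF^T)\det(V^TV)\le\binom ndN^{2d}\le(N^2+1)^n.\qquad\square$$

**Theorem 2.** *For plurality and veto, $W(\alpha)\le n$. For all other scoring vectors, $R(\alpha)\ge2^{n/12-O(1)}$.*

*Proof.* Under plurality, group the votes by their top candidate. Replace each positive group total by its rank among the distinct positive totals, and put this weight on one vote of the group. The preorder is unchanged. Veto is symmetric.

If $t\ge n/2$, there are at least $n/4$ control pairs. Apply Proposition 4 with $D=0$, no main examples, and the single equation $a=2^{\ell-1}b$, where $\ell=\lfloor(n/4-2)/3\rfloor$. If $2\le t<n/2$, shift the most frequent score to 0 and apply Proposition 5 with $u=0$ and $\ell=\lfloor n/10\rfloor$. □

### 4.2 Wide rules

We first treat rules of linear width. The profile will be invariant under a cyclic shift, which gives $\mathbf 1\in U$. One part of each vote supplies a large determinant, and another part supplies primitivity. "Large $N$" means that $N$ exceeds an absolute constant.

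**Proposition 6.** *If $N$ is large, $n\ge L^7$ and $t\ge n/7$, then some instance forces the ratio $(N/(100L^2))^n$.*

*Proof.* Set
$$s=\lceil L\rceil+5,\quad k=\lfloor n/L^4\rfloor,\quad m=\lfloor L^4-2L^3\rfloor,\quad \tau=\lfloor n/(2L)\rfloor,\quad B=N^3.$$
By Fact 1, $n\le14N^2\le B$. By Fact 3, there is a set $I$ of $s$ positions, including the first and the last, whose score differences have gcd 1.

*A large determinant.* We choose a set $K$ of $k+1$ positions outside $I$, with score vector $\beta$, and arrangements $\beta^0,\dots,\beta^k$ of these scores. Let $A$ be the $k\times k$ matrix with columns $\beta^j-\beta^0$, with the last coordinate deleted. If $\alpha_1-\alpha_n\ge N/L$, the choices are arbitrary. Otherwise, we claim that they can be made so that
$$|\det A|\ge(N/(6L^2))^k.\tag{1}$$

Let $\alpha'$ be $\alpha$ without the positions in $I$. Then $N^2\le N(\alpha')^2+s(N/L)^2$, so $N(\alpha')^2\ge N^2/2$. For a random $K$, the mean of $N(\beta)^2$ is $kN(\alpha')^2/(n-s-1)$. So we can fix $K$ with $N(\beta)\ge N/(2L^2)$.

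The arrangements of $\beta$ lie in a $k$-dimensional hyperplane. A random arrangement has variance $N(\beta)^2/k$ in every unit direction parallel to it. Hence we can choose $\beta^j$ at squared distance at least $(k-j+1)N(\beta)^2/k$ from the affine hull of its predecessors. The differences $\beta^j-\beta^0$ then span volume at least $(N(\beta)/\sqrt e)^k$. Deleting a coordinate divides the volume by $\sqrt{k+1}$. Thus $|\det A|\ge(N(\beta)/3)^k$, which proves (1).

*The layouts.* Deleting a position lowers the width by at most one. So Fact 2 gives $\tau$ control pairs outside $I\cup K$. Name $km$ main candidates $(a,j)$, where $0\le a<m$ and $1\le j\le k$. At least $s+1$ main candidates remain, and we call them *spare*.

Define a layout $h$ as follows. The candidates $(0,1),\dots,(0,k)$ and one spare candidate hold $K$, arranged as $\beta^0$. Another $s$ spare candidates hold $I$. For each $j$, the candidates $(1,j),\dots,(2s,j)$ hold a set $Q_j$ of positions. By Fact 3, we can order $Q_j$ so that its first $s$ members have the same gcd of score differences as all of $Q_j$. The rest of $h$ is arbitrary.

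The layout $v_j$ is obtained from $h$ by three changes.

1. Rearrange $K$ as $\beta^j$.
2. Rotate the first $s$ positions of $Q_j$ cyclically among their holders.
3. Exchange the other $s$ positions of $Q_j$ with $I$. In doing so, give $(2s,j)$ whichever of $\alpha_1,\alpha_n$ is farther from its score in $h$.

Let $g_{aj}=v_j(a,j)-h(a,j)$ for $1\le a\le2s$. For fixed $j$, these numbers have gcd 1. Indeed, suppose that a prime divides them all. By the second change, all scores in $Q_j$ are congruent modulo that prime. By the third, so are all scores in $I$, a contradiction.

Let $S$ shift a layout by moving the position of $(a,j)$ to $(a+1\bmod m,j)$, leaving the spare candidates alone. We use the $D=km$ layouts $S^bv_j$ and the family $H=\{S^bh\}$, where $0\le b<m$. The main examples are
$$(a,i)\approx(a+1,i)\qquad(2s\le a<m-1,\ 1\le i\le k).$$
For every layout $v$ we have $\sum_b\Phi(S^bv)=0$. Hence $H$ is admissible and $\mathbf1\in U$.

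*The matrix.* Let $M$ have the columns $S^b(v_j-h)$, restricted to the candidates $(a,i)$ with $a\ge2s$. Put
$$G(X)=A+\operatorname{diag}_j\Big(\sum_{a=1}^{2s}g_{aj}X^a\Big).$$
No nonzero entry wraps around in the retained rows. So the entry of $M$ in row $(a,i)$ and column $(b,j)$ is the coefficient of $X^{a-b}$ in $G_{ij}$. In other words, row $(a,i)$ lists all coefficients of the $i$th row of $X^aG(1/X)$.

Modulo any prime, every diagonal entry of $G$ has positive degree, and all other entries are constant. Thus $\det G\not\equiv0$. A dependency among the rows of $M$ would give a nonzero polynomial vector annihilating $G(1/X)$. It follows that $M$ is primitive.

The columns with $b\ge2s$ and those with $b<m-2s$ form two block triangular submatrices. Their determinants are $(\det A)^{m-2s}$ and $(\prod_jg_{2s,j})^{m-2s}$. Either (1) holds, or $|g_{2s,j}|\ge N/(2L)$ for all $j$. Since $k(m-2s)\ge n-4n/L$ and $N^{1/L}=2$, one of these minors satisfies
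$$|\Delta|\ge(N/(6L^2))^{n-4n/L}\ge(N/(96L^2))^n.$$

Finally, $x\in U$ if and only if $\Phi(Mx)\in\operatorname{span}\Phi(H)$. On the retained coordinates, $\Phi$ has a kernel of dimension $k$. Therefore $\ker M\subseteq U$ and
$$\dim U\le2sk+k+m=O(n/L^3).$$
Since $\log B=3L$, Corollary 1 applies. □

For smaller width, we link several such instances so that their ratios multiply.

**Theorem 3.** *There is an absolute $\varepsilon>0$ such that every scoring vector with $N\ge2$ and $t\ge L^8$ satisfies $R(\alpha)\ge(\varepsilon N/L^2)^n$.*

*Proof.* By choosing $\varepsilon$ small, we may assume that $N$ is large. By Proposition 6, we may assume that $n>7t$. Shift the most frequent score to 0. Fix at most $L+3$ positions whose score differences have gcd 1. Outside them, choose a nonzero entry $\gamma$ of least absolute value. There are at least two entries to choose from, so $\gamma^2\le\frac12\sum\alpha_j^2$.

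Split the candidates into groups of sizes $n_i\in[3t,6t]$. Let $\alpha^i$ consist of the other $t-1$ nonzero entries, padded with zeros to length $n_i-3$. Its differences have gcd 1, and its width is $t-1\ge(n_i-3)/7$. It is a subvector of $\alpha$, and at most a third of its entries are nonzero. By the Cauchy–Schwarz inequality,
$$N^2\ge N(\alpha^i)^2\ge\tfrac23\Big(\sum_j\alpha_j^2-\gamma^2\Big)\ge N^2/3.$$
Proposition 6 gives an instance for $\alpha^i$ forcing the ratio $(N/(174L^2))^{n_i-3}$ between votes $p_i$ and $q_i$.

Place this instance on group $i$, and call the three remaining candidates $x_i,y_i,z_i$. Extend each of its votes by giving $\gamma$ to $x_i$ in $p_i$, to $y_i$ in $q_i$, and to $z_i$ otherwise. All other added candidates, including those of other groups, receive 0.

Add the examples $x_i\approx y_{i+1}$, which say that $w(p_i)=w(q_{i+1})$. They can be satisfied by scaling the assignments of the groups, and they make the forced ratios multiply. Since $\sum(n_i-3)\ge n-n/t\ge n-n/L$, the product is at least $(N/(348L^2))^n$. □

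For example, let $t\to\infty$. For $t$-approval with $t\le n/2$, both $R$ and $W$ are $t^{(1/2+o(1))n}$. For the truncated Borda rule $(t,t-1,\dots,1,0,\dots,0)$, both are $t^{(3/2+o(1))n}$.

### 4.3 Narrow rules

For integer weights, the assumption on the width can be removed. Instead of forcing a ratio, we force a weight to be divisible by a large number.

**Theorem 4.** *There is an absolute $\varepsilon>0$ such that every scoring vector with $1\le\log N\le n^{1/20}$ satisfies*
$$\Big(\frac{\varepsilon N}{\log^4N}\Big)^n\le W(\alpha)\le n(N^2+1)^{n/2}.$$

*Proof.* By Theorems 1 and 3, it remains to prove the lower bound for $t<L^8$. We may assume that $N$, and hence $n$, is large. Width 1 gives $N<1$, so $t\ge2$.

Shift the most frequent score to 0. List the nonzero entries as $\beta_0,\dots,\beta_{t-1}$, with $|\beta_0|$ largest. They have gcd 1, and $|\beta_0|\ge N/\sqrt t\ge N/L^4$. Negating the scores if necessary, assume that $\sum\beta_i\ge0$, and let $\gamma$ be a positive entry.

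Put $m=\lfloor n-n/L\rfloor$, $D=m+t-1$ and $B=2nN$. For $1\le b\le m$, take a vote giving $\beta_i$ to candidate $b+i$ for each $i$. Let $M$ be the $m\times D$ matrix with these score vectors as *rows*. Let $J$ consist of the first $t$ and the last $t$ column indices.

Distinct shifts of a nonzero polynomial are independent over any field. Thus $M$ is primitive. The columns outside $J$ are complete shifts of the reversed sequence $\beta$, so they too are independent modulo every prime. Consequently, the rows of $M$ and the vectors $e_j$, $j\in J$, generate $\mathbb Z^D$. The first $m$ columns have determinant $\beta_0^m$.

Proposition 3 gives new rows $f_1,\dots,f_{t-2}$, a kernel vector $z$, and $j\in J$ with $|z_j|\ge|\beta_0|^m$. Put $f_{t-1}=e_j$. The entries $z_i$, $i\in J$, generate $\mathbb Z$. So Proposition 2 gives a vector $u$ supported on $J$, with entries at most $B^5$, such that $u\cdot z$ is coprime to $z_j$. Consider the system
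$$(x-\gamma\mu\mathbf1)M+\gamma\sum_{i=1}^{t-1}(y_i-y_i')f_i-\gamma\lambda u=0,\qquad\lambda>0.\tag{2}$$
The rows of $M$ and the $f_i$ form a basis of $\mathbb R^D$. Hence (2) has a non-negative real solution, with $\mu$ large. Taking the inner product with $z$ gives
$$(y_{t-1}-y'_{t-1})z_j=\lambda\,(u\cdot z).$$
In every integer solution, therefore, $z_j$ divides $\lambda$.

It remains to express (2) by examples, with $x$ the weights of our $m$ votes. Give each candidate in $J$ a new partner, and give all the other candidates among $1,\dots,D$ one common partner. Declare each candidate equivalent to its partner.

Each of the $2t$ unknowns $\mu,y_i,y_i',\lambda$ multiplies $\gamma$ times an integer vector that is constant and non-positive outside $J$. Apply Proposition 5 to each unknown. Deliver the positive entries to the candidates, and the absolute values of the negative entries to their partners, counting the common partner once. Require $\lambda>0$. The examples now express exactly (2), and every unknown is the weight of a vote.

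We have used $m+O(t^2\log B)=m+O(L^{16}(L+\log n))$ candidates. This is at most $n$, since $L\le n^{1/20}$. Thus
$$W(\alpha)\ge|z_j|\ge(N/L^4)^{n-2n/L}\ge(N/(4L^4))^n.\qquad\square$$

Theorems 1, 2 and 4 together give the number of bits needed.

**Corollary 2.** *For rules with polynomially bounded integer scores, other than plurality and veto, $\log W(\alpha)=\Theta(n\log(2N))$. If $N\to\infty$, then $\log W(\alpha)=(1+o(1))\,n\log N$.*

### 4.4 The Borda rule

For Borda, $N^2=n(n^2-1)/12$, and we can remove the logarithmic and constant losses entirely.

**Theorem 5.** *For $\alpha=(n-1,\dots,1,0)$, both $R(\alpha)$ and $W(\alpha)$ equal $\big((1+o(1))\,n^{3/2}/\sqrt{12}\big)^n$.*

*Proof.* Theorem 1 gives the upper bound. By the prime number theorem with its classical error term, there is a prime $d$ with
$$n-2n/\log^2n\le d\le n-n/\log^2n.$$
Let the top $d$ positions be main, and shift the scores so that these have mean 0. The other positions give at least $n/(3\log^2n)$ control pairs. Number the main candidates $1,\dots,d$, and declare candidates $1,\dots,d-2$ equivalent to candidate $d-1$. Thus
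$$\Phi(v)=\big(v(x)-v(d-1)\big)_{x\le d-2}.$$
Reversing a layout negates its image. Let $H$ consist of one layout and its reverse.

*Nearly orthogonal layouts.* Choose a power of two $\kappa$ with $\log^3n\le2^\kappa<\log^6n$. Following [13], let $K$ be the Kronecker product of the matrices
$$\begin{pmatrix}1&-2^{2^i}\\ 2^{2^i}&1\end{pmatrix},\qquad0\le i<\log\kappa.$$
Its columns are orthogonal, and each is a signed permutation of $(1,2,\dots,2^{\kappa-1})$.

Let $\chi$ be the Legendre symbol modulo $d$. The vectors $(\chi(x+a))_x$ have squared length $d-1$ and pairwise inner products $-1$. Arrange $d'=\kappa\lfloor d/\kappa\rfloor$ of them into matrices with $\kappa$ columns, and multiply each matrix on the right by $dK/2^{\kappa+1}$. The resulting vectors $u_1,\dots,u_{d'}$ have Gram matrix $\lambda^2I$ minus a matrix of rank one, where
$$\lambda^2=(1-4^{-\kappa})d^3/12.$$

By Weil's bound, $\kappa$ distinct shifts of $\chi$ take each sign pattern at $d/2^\kappa+O(\kappa\sqrt d)$ points [11]. The sums $\sum_{i<\kappa}\pm2^i$ run once through the odd integers between $-2^\kappa$ and $2^\kappa$. Hence, for $|y|\le d/2$, the number of $x$ with $u_j(x)\le y$ is $y+d/2+O(d/2^\kappa)$. A layout ordering the candidates by decreasing $u_j$ therefore differs from $u_j$ by $O(d/\log^3n)$ in every coordinate.

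*Small corank modulo primes.* We perturb a layout as follows. Toss fair bits $\xi_0,\dots,\xi_{d-1}$, and call $i$ *open* if $\xi_{i-1}=0$ and $\xi_i=1$. For each open $i$, exchange the candidates in positions $i$ and $i+1$ with probability $1/2$. These exchanges are disjoint, and each score changes by at most 1.

The exchange at $i$ adds a vector $\delta_i$ to the image under $\Phi$. The $\delta_i$ generate $\mathbb Z^{d-2}$, because adjacent exchanges generate all differences $e_x-e_d$.

Let $V$ be a subspace of codimension $c$ modulo a prime. Some $c$ of the $\delta_i$ are independent modulo $V$. Select at least $c/2$ of these with indices of the same parity. The selected indices are open independently, each with probability $1/4$. Given the bits and the unselected exchanges, at most one outcome of the selected open exchanges lands in $V$. So the perturbed layout $v$ satisfies
$$\Pr[\Phi(v)\in V]\le(7/8)^{\lceil c/2\rceil}.\tag{3}$$

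Perturb our layouts independently to obtain $v_1,\dots,v_{d'}$, and put $g=\lceil n^{2/3}\rceil$. Fix a prime. By (3), the probability that at least $g$ of the first $d-2-g$ images lie in the span of their predecessors is at most $2^d(7/8)^{g^2/2}$. This is $o(n^{-2n})$. Fix an outcome in which the images span a subspace of codimension at most $2g$ modulo every prime up to $n^{2n}$.

*A large minor.* The matrix with columns $v_j-u_j$ has squared Frobenius norm $O(d^4/\log^6n)$. So only $O(n/\log^4n)$ of its singular values exceed $\lambda/\log n$. Applying $\Phi$ deletes two rows and subtracts a matrix of rank at most one. By Weyl's inequalities, the matrix with columns $\Phi(v_j)$ has $d''=d-O(n/\log^4n)$ singular values of size at least $(1-1/\log n)\lambda$.

There are only $2^{o(n)}$ choices of $d''$ columns. By the Cauchy–Binet formula, one choice spans volume at least $((1-o(1))\lambda)^{d''}$.

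Extend these columns to a basis by adding images of new layouts. Every unit vector is a difference of two images, and some unit vector has distance at least $1/\sqrt d$ from any given proper subspace. So each new image can be chosen at distance at least $1/(2\sqrt d)$ from the current span. Since $\lambda^{n-d''}=2^{o(n)}$, the determinant $\Delta$ of the basis satisfies
$$((1-o(1))\lambda)^n\le|\Delta|\le n^{2n}.$$

*Primitivity.* Keep all the columns considered so far, and let $c_\pi$ be the codimension of their span modulo the prime $\pi$. It is zero unless $\pi$ divides $\Delta$, and then it is at most $2g$. Thus
$$\Omega=\sum_\pi(2^{c_\pi}-1)\le n^24^g.$$
By (3), one more perturbed layout lowers each positive $c_\pi$ with probability at least $1/8$. Some outcome therefore multiplies $\Omega$ by at most $15/16$. After $O(g)$ further columns, $\Omega=0$. Add one more layout to ensure that there are more columns than rows.

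The matrix $M$ of all these images is primitive and has the minor $\Delta$. Its entries are at most $n$, and it has $D=d+O(n/\log^4n)\le n$ columns. Moreover, $\ker M\subseteq U$ and $\dim U\le D-d+3=O(n/\log^4n)$. Corollary 1 applies with $B=n$ and gives $R(\alpha)\ge|\Delta|$. Since $\lambda=(1+o(1))n^{3/2}/\sqrt{12}$, the theorem follows. □

## 5 Conclusions

We asked how large learned weights must be under a positional scoring rule. Plurality and veto are the only non-trivial rules for which small weights always suffice. For all other rules with polynomially bounded scores, the number of bits per weight is $\Theta(n\log(2N))$, with leading constant 1 when $N$ grows. For all but very narrow rules, examples can force real weights to differ by the same amount. For Borda, the determinant upper bound is tight up to a factor $2^{o(n)}$.

Several questions remain. Theorem 4 does not cover rules with exponentially large normalized scores, such as the harmonic rule. For these we have only Theorems 1 and 2. For narrow rules we determined the growth of $W$ but not that of $R$. Finally, we do not know whether the logarithmic factors in Theorems 3 and 4 can always be removed.
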